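# S-D-RSM without Cocoercivity: The Even Forward Split Solves Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic distributed regularized splitting method (S-D-RSM) of Wang, Cai and Chen applies a fraction $\sigma$ of each gradient at the server and the remainder at the user. In their theory, $\sigma$ affects only the admissible parameter ranges. We show that it also decides which problems the method can solve. If $\sigma=1/2$ and all users are equally likely to be selected, the gradients may be replaced by arbitrary monotone Lipschitz operators, with no extragradient or reflection term added. Under explicit constant parameters, independent of the number of users and of the participation rate, the iterates converge almost surely and the ergodic gap is $\mathcal O(1/K)$. Both conditions are necessary: if either fails, then for every step size the method diverges almost surely on some linear problem. Under full participation, the range of relaxation parameters is exactly $0<\lambda<1$. The result is specific to convex nonsmooth terms and fails for general maximally monotone operators.

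## Introduction

We consider the distributed mixed variational inequality

$$
\text{find } x\in\mathbb R^n \text{ such that }\quad 0\in\sum_{i=1}^m\partial f_i(x)+\sum_{i=1}^{m-1}B_ix, \tag{1}
$$

where the $f_i$ are proper, lower semicontinuous and convex, and the $B_i$ are monotone and Lipschitz. Node $m$ is a server and the other nodes are users. A forward operator held by the server can be shared among the users. Problem (1) covers convex–concave saddle problems and monotone games with many constraints or regularizers.

Wang, Cai and Chen (2025) proposed S-D-RSM for the case $B_i=\nabla g_i$. It has an unusual feature. Each gradient is evaluated twice: at the user's point for the server's step, with weight $\sigma$, and at the server's point for the user's step, with weight $1-\sigma$. Their experiments take $\sigma=1/2$, but their theorems give this value no special role. We ask what the second evaluation buys.

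The answer is that the even split removes the need for cocoercivity. To our knowledge, this is new even for one user and no regularization, where the method reads

$$
\begin{aligned}
x^{k+1}&=\operatorname{prox}_{\gamma f_2}\big(z^k-\tfrac\gamma2By^k\big),\\
y^{k+1}&=\operatorname{prox}_{\gamma f_1}\big(2x^{k+1}-z^k-\tfrac\gamma2Bx^{k+1}\big),\\
z^{k+1}&=z^k+\lambda(y^{k+1}-x^{k+1}).
\end{aligned}
$$

This is Davis–Yin splitting with half of the forward step moved into the first proximal step.

### Related Works

**Splitting Methods for Cocoercive Operators.** The method of Davis and Yin (2017) and its randomized consensus form (Ryu and Yin 2019) are the unregularized case $\sigma=0$ of S-D-RSM. Their analyses, like that of Wang et al., rest on cocoercivity. Gradients of smooth convex functions have this property, but the operator of a bilinear game does not.

**Corrected Methods for Lipschitz Operators.** The standard remedy adds a difference of two operator values to the update (Tseng 2000; Malitsky and Tam 2020). Ryu and Vũ (2020) showed that Tseng's correction can fail when combined with Douglas–Rachford splitting, whereas the reflected correction works. Further corrected schemes appear in Rieger and Tam (2020) and Dao, Tam and Truong (2025). These methods activate every operator in every iteration.

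**Stochastic Methods.** Johnstone et al. (2021) sample the forward operator, but use all resolvents and vanishing steps. Combettes and Madariaga (2025) sample both kinds of operator within projective splitting. Nguyen-Trung, Necoara and Tran-Dinh (2026) combine optimistic steps with coordinate sampling and variance reduction. For a single nonsmooth term, Alacaoglu and Malitsky (2022) obtain a better dependence on $m$ than we do.

**Methods That Exploit Convexity.** The closest proof technique is that of Malitsky (2015, 2020). With one nonsmooth term, he controls a monotone operator through convexity inequalities between consecutive iterates. We borrow this idea. Subdifferentials are also known to permit Douglas–Rachford parameters that general monotone operators do not; see Santamaria (2026) and the work of Nilsson, Åkerman and Giselsson discussed there.

| Method | Forward operators | Sampled | Correction | Guarantee |
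|---|---|---|---|---|
| Wang et al. | gradients | prox and forward | none | a.s.; $\mathcal O(1/K)$ for means |
| Ryu–Vũ; Dao et al. | monotone | neither | operator difference | convergence |
| Johnstone et al. | monotone | forward | extragradient type | a.s.; $\mathcal O(K^{-1/4})$ residual |
| Combettes–Madariaga | monotone | prox and forward | half-space projection | a.s. |
| **This paper** | **monotone** | **prox and forward** | **none** | **a.s.; $\mathcal O(1/K)$ gap** |

*Table 1: Methods for several nonsmooth terms. The middle three rows also allow general maximally monotone operators.*

**Contributions.**

- We prove that S-D-RSM with $\sigma=1/2$ solves (1) almost surely. The users need a common selection probability, but may be arbitrarily correlated within a round (Theorem 1).
- We prove $\mathcal O(1/K)$ bounds for the consensus error and the gap. Norms and suprema are taken inside the expectation, whereas Wang et al. bound the norm of the expected error (Theorem 2).
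- We show that the even split, the common probability and the subdifferential structure are each necessary. Under full participation, so is $\lambda<1$ (Theorem 3).

## Notations

We write $N=m-1\ge1$ and $[N]=\{1,\dots,N\}$. Sums over $i$ run over $[N]$ unless indicated. The norm of $\mathbb R^n$ is $|\cdot|$. A bold letter denotes a stacked vector $\boldsymbol y=(y_i)_{i\in[N]}$, with $\|\boldsymbol y\|^2=\sum_i|y_i|^2$. The convex conjugate of $F$ is $F^*$.

For parameters $\alpha\ge0$ and $\lambda>0$, put
$$a=1+\alpha,\qquad \kappa=2+\alpha-\lambda.$$
The letter $c$ denotes positive constants that depend only on $\alpha$ and $\lambda$.

## Problem Reformulations and the Algorithm

### Problem Reformulation I

**Assumption 1.** Each $f_i$ is proper, lower semicontinuous and convex. Each $B_i:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitz. Problem (1) has a solution.

For $\gamma>0$, let $\mathcal S$ be the set of $(\boldsymbol z^\star,x^\star)$ such that

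$$
\begin{aligned}
s_i&:=\frac{x^\star-z_i^\star}{\gamma}-\frac{B_ix^\star}2\in\partial f_i(x^\star)\quad(i\in[N]),\\
s_m&:=\sum_i\Big(\frac{z_i^\star-x^\star}{\gamma}-\frac{B_ix^\star}2\Big)\in\partial f_m(x^\star).
\end{aligned}\tag{2}
$$

**Lemma 1 (Reformulation I).** *A point $x^\star$ solves (1) if and only if $(\boldsymbol z^\star,x^\star)\in\mathcal S$ for some $\boldsymbol z^\star$.*

### Problem Reformulation II

The domains of the $f_i$ may differ, so we measure accuracy with one copy of the variable per node:

$$
G(\boldsymbol y,x;w)=f_m(x)-f_m(w)+\sum_i\Big(f_i(y_i)-f_i(w)+\Big\langle B_iw,\frac{x+y_i}2-w\Big\rangle\Big).
$$

When all $y_i=x$, the supremum over $w$ in a ball is the usual restricted gap function of (1).

### The Algorithm

The following is S-D-RSM with common parameters $\alpha_i=\alpha$ and $\lambda_i=\lambda$, and with $B_i$ in place of $\nabla g_i$.

**Algorithm 1.** Choose $\alpha\ge0$, $\sigma\in[0,1]$, $\gamma>0$, $\lambda\in(0,2+\alpha)$ and a starting point $(\boldsymbol y^0,\boldsymbol z^0)$. For $k=0,1,\dots$:

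1. The server computes
$$x^{k+1}=\operatorname{prox}_{\gamma f_m/(aN)}\Big(\frac1{aN}\sum_i\big(z_i^k+\alpha y_i^k-\sigma\gamma B_iy_i^k\big)\Big).$$
2. A set $S_k\subseteq[N]$ is drawn. Each $i\in S_k$ computes
$$
\begin{aligned}
y_i^{k+1}&=\operatorname{prox}_{\gamma f_i/a}\Big(\frac{(1+a)x^{k+1}-z_i^k-(1-\sigma)\gamma B_ix^{k+1}}a\Big),\\
z_i^{k+1}&=z_i^k+\lambda(y_i^{k+1}-x^{k+1}).
\end{aligned}
$$
3. The other users keep their variables.

**Assumption 2.** The sets $S_k$ are independent and identically distributed, with $p_i=\mathbb P(i\in S_k)>0$.

## Main Theory Results

Lemmas 2–5 and Theorems 1–2 are stated under Assumptions 1–2 and the condition

$$
\sigma=\tfrac12,\qquad p_i\equiv p,\qquad \gamma L\le\frac{1-\lambda}{14(1+\alpha)},\qquad
\begin{cases}\lambda<1&\text{if }p=1,\\[2pt] \lambda\le\frac1{25(1+\alpha)}&\text{if }p<1.\end{cases}\tag{P}
$$

We first normalize the problem. Fix $(\boldsymbol z^\star,x^\star)\in\mathcal S$ and define

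$$
F_i(\xi)=\gamma\big(f_i(x^\star+\xi)-f_i(x^\star)-\langle s_i,\xi\rangle\big),\qquad C_i\xi=\tfrac\gamma2\big(B_i(x^\star+\xi)-B_ix^\star\big).
$$

Then $F_i\ge F_i(0)=0$ and $C_i0=0$. Each $C_i$ is monotone and Lipschitz with constant
$$\ell=\gamma L/2\le(1-\lambda)/(28a).$$

At iteration $k$, write $x=x^{k+1}-x^\star$, $y_i=y_i^k-x^\star$ and $z_i=z_i^k-z_i^\star$. Let $(\tilde y_i,\tilde z_i)$ be the values that user $i$ would obtain if selected. With $t_i=z_i+\alpha y_i-C_iy_i$, the proximal steps say

$$
\begin{aligned}
u_m&:=\sum_it_i-aNx\in\partial F_m(x),\\
\tilde u_i&:=(1+a)x-z_i-a\tilde y_i-C_ix\in\partial F_i(\tilde y_i).
\end{aligned}\tag{3}
$$

Set
$$d_i=\tilde y_i-x,\qquad e_i=x-y_i,\qquad v_i=\tilde y_i-y_i=d_i+e_i.$$

In Lemmas 2–5 and Theorem 2 we assume that subgradients $s_i^0\in\partial f_i(y_i^0)$ exist. Each user then carries a subgradient $u_i\in\partial F_i(y_i)$. It starts at $\gamma(s_i^0-s_i)$ and is replaced by $\tilde u_i$ when the user is selected. Put

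$$
R^2=\sum_i\big(|y_i^0-x^\star|^2+|z_i^0-z_i^\star|^2+\gamma^2|s_i^0-s_i|^2+|z_i^\star-x^\star|^2\big).
$$

For a function $q_i$ of $(y_i,z_i,u_i)$, let $\tilde q_i$ be its value at $(\tilde y_i,\tilde z_i,\tilde u_i)$. A superscript $+$ marks the next iteration, so

$$
q_i^+=q_i+\mathbf 1_{i\in S_k}(\tilde q_i-q_i).\tag{4}
$$

We use the quantities

$$
r_i=y_i-z_i-u_i-C_iy_i,\qquad \pi_i=\langle u_i+C_iy_i,y_i\rangle,\qquad \pi_m=\Big\langle u_m+\sum_iC_ix,\,x\Big\rangle .
$$

By monotonicity, $\pi_i$, $\tilde\pi_i$ and $\pi_m$ are nonnegative. Our Lyapunov function is $W=M(\sum_it_i)+\sum_i\psi_i$, where

$$
\begin{aligned}
M(T)&=\max_\xi\Big\{\langle T,\xi\rangle-F_m(\xi)-\frac{aN}2|\xi|^2\Big\},\\
\psi_i&=\frac{|z_i|^2}\lambda+\frac a2|y_i|^2-\langle y_i,z_i+C_iy_i\rangle-F_i(y_i)+\frac{|r_i|^2}{2\kappa}.
\end{aligned}
$$

Unlike the Lyapunov function of Wang et al., it contains function values. They compensate for the server's use of $C_iy_i$ instead of $C_i\tilde y_i$. Below, $\mathbb E_k$ is the expectation given $S_0,\dots,S_{k-1}$.

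**Lemma 2 (Decreasing properties).** *With $\Pi=\pi_m+\sum_i\tilde\pi_i$,*
$$
\mathbb E_kW^+\le W-p\Big[2\Pi+(a-3\ell)\|\boldsymbol d\|^2-\Big(a+\frac{1-\lambda}2+2\ell\Big)\|\boldsymbol v\|^2\Big].
$$

The last term has the wrong sign. To absorb it, we show that $\boldsymbol y$ cannot move much faster than $\boldsymbol z$, whose increments are $\lambda d_i$. Put $\eta=(1-\lambda)/4$ and $\chi=(1+\eta)/(1-\eta)$.

**Lemma 3 (Sensitivity).** *If two states differ by $(\delta\boldsymbol y,\delta\boldsymbol z)$, then*
$$
a^2\|\delta\tilde{\boldsymbol y}\|^2\le(a^2-1+\eta)\|\delta\boldsymbol y\|^2+(1+\eta)\|\delta\boldsymbol z\|^2 .
$$

**Lemma 4 (Velocity bound).** *Let $\tau=\chi\lambda^2$ if $p=1$, and $\tau=1/2$ if $p<1$. For all $K\ge1$,*
$$
p\sum_{k<K}\mathbb E\|\boldsymbol v^k\|^2\le\tau p\sum_{k<K}\mathbb E\|\boldsymbol d^k\|^2+c\|\boldsymbol v^0\|^2 .
$$

**Lemma 5 (Summability).** *In the normalized variables,*
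$$
\sup_k\mathbb E\big(\|\boldsymbol y^k\|^2+\|\boldsymbol z^k\|^2+\|\boldsymbol r^k\|^2\big)+p\sum_{k\ge0}\mathbb E\Big(\|\boldsymbol d^k\|^2+\|\boldsymbol v^k\|^2+\|\boldsymbol r^k\|^2+\sum_{i=1}^m\pi_i^k\Big)\le cR^2 .
$$

The theorems are stated in the original variables.

**Theorem 1 (Convergence).** *From every starting point, $x^k$ and all $y_i^k$ converge almost surely to one and the same random solution of (1).*

**Theorem 2 (Rate).** *Let $x_{\rm av}^K=\frac1K\sum_{k<K}x^{k+1}$ and $\boldsymbol y_{\rm av}^K=\frac1K\sum_{k<K}\boldsymbol y^k$. For all $K\ge1$ and $\rho\ge0$,*

- $\displaystyle\Big(\mathbb E\sum_i|x_{\rm av}^K-y_{{\rm av},i}^K|^2\Big)^{1/2}\le\frac{cR}{pK}$;
- $\displaystyle\mathbb E\Big|\sup_{|w-x^\star|\le\rho}G(\boldsymbol y_{\rm av}^K,x_{\rm av}^K;w)\Big|\le\frac{cR\,(R+\sqrt N\rho)}{\gamma pK}$.

We now drop (P). Say that Algorithm 1 *diverges* on an instance if, for Lebesgue-almost every starting point, $\limsup_k|x^k|^{1/k}>1$ almost surely.

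**Theorem 3 (Divergence).** *Fix $L>0$, the parameters of Algorithm 1 and a sampling law satisfying Assumption 2. Suppose that one of the following holds:*

- *(a) $\sigma\ne1/2$;*
- *(b) the $p_i$ are not all equal;*
- *(c) all $p_i=1$ and $\lambda\ge1$.*

*Then the algorithm diverges on an instance satisfying Assumption 1 in which $n\le6$, the $B_i$ are linear and the $f_i$ are indicators of subspaces. Moreover:*

- *(d) If $\partial f_m$ may be replaced by a linear monotone operator, and its proximal mapping by the resolvent, then a divergent instance exists for every choice of parameters.*

Theorems 1 and 3 together answer our question.

**Corollary (Characterization).** *Fix $\alpha$, $\sigma$, $L>0$ and a sampling law satisfying Assumption 2. Some pair $(\gamma,\lambda)$ makes Algorithm 1 converge almost surely, from every starting point and on every instance satisfying Assumption 1, if and only if $\sigma=1/2$ and $p_1=\dots=p_N$. Under full participation, a given $\lambda\in(0,2+\alpha)$ admits such a $\gamma$ if and only if $\sigma=1/2$ and $\lambda<1$.*

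## Conclusions

The second operator evaluation in S-D-RSM can do the work of an extragradient correction, but only when the two evaluations have equal weight and all users are selected equally often. Under partial participation, our bound on $\lambda$ is only sufficient, and the exact range remains open. We have not optimized the constants in (P) or tested the method numerically.

## Appendices

At a fixed iteration, every random variable takes finitely many values, so integrability is automatic.

### Global Convergence Analysis

**The proof of Lemma 1.** Adding the relations (2) gives $\sum_{i=1}^ms_i+\sum_iB_ix^\star=0$. Conversely, given subgradients satisfying this equation, take $z_i^\star=x^\star-\gamma s_i-\frac\gamma2B_ix^\star$. ∎

**The proof of Lemma 2.** The function $M$ is the conjugate of an $aN$-strongly convex function, so its gradient is $1/(aN)$-Lipschitz. By (3), $\nabla M(\sum_it_i)=x$. The descent lemma, Cauchy–Schwarz and (4) give

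$$
\mathbb E_kW^+-W\le p\sum_iI_i,\qquad I_i=\langle x,\tilde t_i-t_i\rangle+\frac{|\tilde t_i-t_i|^2}{2a}+\tilde\psi_i-\psi_i .
$$

Fix $i$ and drop it from the vectors. Let $b=C\tilde y-Cy$ and $b'=C\tilde y-Cx$, so that $|b|\le\ell|v|$ and $|b'|\le\ell|d|$. From (3),

$$
\tilde t-t=\lambda d+\alpha v-b,\qquad \tilde r=\kappa d-b'.\tag{5}
$$

Also $\Pi=\sum_i\Pi_i$, where

$$
\begin{aligned}
\Pi_i&=\langle z-x-\alpha e+b-b',x\rangle+\langle x-z-ad+b',x+d\rangle\\
&=\langle b-\alpha v,x\rangle-\langle z,d\rangle-a|d|^2+\langle b',d\rangle .
\end{aligned}\tag{6}
$$

Convexity gives $F(\tilde y)-F(y)\ge\langle u,v\rangle$. Since $z+Cy+u=y-r$, we obtain

$$
\begin{aligned}
\tilde\psi-\psi-\frac{|\tilde r|^2-|r|^2}{2\kappa}
&\le2\langle z,d\rangle+\lambda|d|^2+a\langle y,v\rangle+\frac a2|v|^2-\langle y-r,v\rangle-\langle\tilde y,\lambda d+b\rangle\\
&=2\langle z,d\rangle+\alpha\langle y,v\rangle+\frac a2|v|^2+\langle r,v\rangle-\langle x,\lambda d+b\rangle-\langle d,b\rangle .
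\end{aligned}
$$

Combine this with (5), (6) and $y-x=d-v$. Only terms of second order remain:

$$
\begin{aligned}
I_i+2\Pi_i\le{}&\Big(\frac\kappa2-2a\Big)|d|^2+\frac a2|v|^2+\alpha\langle d-v,v\rangle+\Big(\langle r,v\rangle-\frac{|r|^2}{2\kappa}\Big)\\
&+\Big(\langle b'-b,d\rangle+\frac{|b'|^2}{2\kappa}\Big)+\frac{|\lambda d+\alpha v-b|^2}{2a}.
\end{aligned}
$$

The last four terms are bounded, in order, by

$$
\frac\alpha2(|d|^2-|v|^2),\qquad\frac\kappa2|v|^2,\qquad2\ell|d|^2+\frac\ell2|v|^2,\qquad\frac{\lambda+\ell}2|d|^2+\Big(\frac\alpha2+\ell\Big)|v|^2 .
$$

The fourth bound uses $(\lambda|d|+(\alpha+\ell)|v|)^2\le(a+\ell)(\lambda|d|^2+(\alpha+\ell)|v|^2)$. Adding up,

$$
I_i+2\Pi_i\le-\big(a-\tfrac52\ell\big)|d|^2+\big(a+\tfrac{1-\lambda}2+\tfrac32\ell\big)|v|^2 .
$$

Summing over $i$ proves the lemma. ∎

**The proof of Lemma 3.** Let $X=\sqrt N|\delta x|$, $Y=\|\delta\boldsymbol y\|$ and $Z=\|\delta\boldsymbol z\|$. Monotonicity of $\partial F_m$ in (3) gives

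$$
-\sum_i\langle\delta x,\delta z_i\rangle\le(\alpha+\ell)XY-aX^2,\qquad\text{hence}\qquad aX\le Z+(\alpha+\ell)Y.\tag{7}
$$

The first inequality yields

$$
\sum_i|(1+a)\delta x-\delta z_i|^2\le(a^2-1)(2XY-X^2)+Z^2+2(1+a)\ell XY .
$$

Now use $2XY-X^2\le Y^2$, nonexpansiveness of the users' proximal mappings, and $\langle\delta x,\delta(C_ix)\rangle\ge0$:

$$
a^2\|\delta\tilde{\boldsymbol y}\|^2\le(a^2-1)Y^2+Z^2+\ell X\big(2(1+a)Y+2Z+\ell X\big).
$$

By (7), $X\le(1+\ell)\max\{Y,Z\}$. The last term is therefore at most $7a\ell(Y^2+Z^2)\le\eta(Y^2+Z^2)$. ∎

**The proof of Lemma 4.** Suppose $p=1$. Consecutive states differ by $(\boldsymbol v,\lambda\boldsymbol d)$, and their outputs $\tilde{\boldsymbol y}$ differ by $\boldsymbol v^+$. Lemma 3 gives
$$a^2\|\boldsymbol v^+\|^2\le(a^2-1+\eta)\|\boldsymbol v\|^2+(1+\eta)\lambda^2\|\boldsymbol d\|^2.$$
Summing over $k$ proves the claim.

Suppose $p<1$, and write $S=S_k$. Let $V=\sum_i|v_i|$ and $D=\sum_i|d_i|$, and let $V_S,D_S$ be the same sums over $S$. Nonexpansiveness and (5) give

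$$
|x^+-x|\le\frac{\lambda D_S+(\alpha+\ell)V_S}{aN},\qquad
a|\tilde y_i^+-\tilde y_i|\le(1+a+\ell)|x^+-x|+\mathbf 1_{i\in S}\lambda|d_i| .
$$

Put $\omega=(1-2a\ell-\ell^2)/a^2\in[0.92/a^2,1]$. Since $v_i^+=\tilde y_i^+-\tilde y_i+\mathbf 1_{i\notin S}v_i$,

$$
|v_i^+|\le\mathbf 1_{i\notin S}|v_i|+\mathbf 1_{i\in S}\frac\lambda a|d_i|+\frac JN,\qquad
J=(1-\omega)V_S+\frac{\lambda(1+a+\ell)}{a^2}D_S .\tag{8}
$$

First sum (8) over $i$. With $\theta=10a\lambda/3$, this gives $V^+\le V-\omega(V_S-\theta D_S)$. Square it, using $\omega\le1$ and $(V_S-\theta D_S)^2\le VV_S+\theta^2DD_S$:

$$
\mathbb E_k(V^+)^2\le V^2+p\omega(-V^2+2\theta VD+\theta^2D^2)\le V^2+p\omega\big(3\theta^2D^2-\tfrac12V^2\big).
$$

Because $D^2\le N\|\boldsymbol d\|^2$ and $V^2\le N\|\boldsymbol v\|^2$, summation gives

$$
\frac pN\sum_{k<K}\mathbb EV_k^2\le6\theta^2p\sum_{k<K}\mathbb E\|\boldsymbol d^k\|^2+c\|\boldsymbol v^0\|^2.\tag{9}
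$$

Next square (8) and sum over $i$. Since $J\le V_S+3\lambda D_S$,

$$
\|\boldsymbol v^+\|^2\le\sum_{i\notin S}|v_i|^2+\lambda^2\sum_{i\in S}|d_i|^2+\frac2N(V_S+3\lambda D_S)(V+3\lambda D).
$$

Take expectations and use $(V+3\lambda D)^2\le\frac43V^2+36\lambda^2D^2$:

$$
\mathbb E_k\|\boldsymbol v^+\|^2\le(1-p)\|\boldsymbol v\|^2+73p\lambda^2\|\boldsymbol d\|^2+\frac{8p}{3N}V^2 .
$$

Sum over $k$ and insert (9). The resulting coefficient is $73\lambda^2+16\theta^2\le251a^2\lambda^2<1/2$. ∎

**The proof of Lemma 5.** A direct calculation gives

$$
1-\chi\,\frac{\lambda(3-\lambda)}2=\frac{(1-\lambda)^2(6-\lambda)}{2(3+\lambda)}>0.\tag{10}
$$

Let $c_0=a-3\ell-\tau(a+\frac{1-\lambda}2+2\ell)$. If $p=1$, then (10) and $a+\frac{1-\lambda}2\le a\frac{3-\lambda}2$ give $c_0\ge a(1-\lambda)-5\ell$. If $p<1$, then $c_0\ge\frac14-4\ell$. In both cases $c_0\ge(1-\lambda)/10$.

Since all $F_i\ge0$, we have $W_0\le cR^2$. Comparing with the zero state in Lemma 3 gives $\|\boldsymbol v^0\|^2\le cR^2$. Lemmas 2 and 4 therefore yield

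$$
\mathbb EW_K+p\sum_{k<K}\mathbb E\big(2\Pi^k+c_0\|\boldsymbol d^k\|^2\big)\le cR^2.\tag{11}
$$

It remains to bound $\mathbb EW_K$ from below. The Fenchel equality rewrites $W$ as

$$
W=\frac{\|\boldsymbol z\|^2}\lambda+\frac{aN}2|x|^2+\Big(\frac a2-1\Big)\|\boldsymbol y\|^2+\langle\boldsymbol y,\boldsymbol r\rangle+\frac{\|\boldsymbol r\|^2}{2\kappa}+\sum_{i=1}^mF_i^*(u_i),\tag{12}
$$

where $0\le F_i^*(u_i)\le\pi_i$. Minimizing over $\boldsymbol r$ gives

$$
W\ge\frac{\|\boldsymbol z\|^2}\lambda-\frac{3-\lambda}2\|\boldsymbol y\|^2.\tag{13}
$$

By (4) and Lemma 3, again comparing with the zero state,

$$
\mathbb E_k\|\boldsymbol y^+\|^2\le\|\boldsymbol y\|^2+\frac{p(1-\eta)}{a^2}\big(\chi\|\boldsymbol z\|^2-\|\boldsymbol y\|^2\big).
$$

The right side is a convex combination of $\|\boldsymbol y\|^2$ and $\chi\|\boldsymbol z\|^2$. With $Z_K=\max_{k\le K}\mathbb E\|\boldsymbol z^k\|^2$, it follows that $\mathbb E\|\boldsymbol y^k\|^2\le R^2+\chi Z_K$ for $k\le K$. Then (11) and (13) give
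$$Z_K\le cR^2+\chi\frac{\lambda(3-\lambda)}2Z_K,$$
so $Z_K\le cR^2$ by (10).

Thus $\mathbb EW_K\ge-cR^2$. Now (11) and Lemma 4 give the bounds for $\boldsymbol d$, $\boldsymbol v$, $\pi_m$ and $\tilde\pi_i$. Finally, (4) implies

$$
\mathbb Eq_i^K+p\sum_{k<K}\mathbb Eq_i^k=q_i^0+p\sum_{k<K}\mathbb E\tilde q_i^k .
$$

Apply this to $q_i=\pi_i$ and to $q_i=|r_i|^2$, using $|\tilde r_i|\le(\kappa+\ell)|d_i|$. ∎

**The proof of Theorem 1.** Almost surely, every user is selected within finite time, after which $y_i^k\in\operatorname{dom}\partial f_i$. By conditioning on each of the countably many finite histories that select every user, we may assume that the $s_i^0$ exist.

By Lemma 5, almost surely $\sum_k\|\boldsymbol v^k\|^2<\infty$, and $\boldsymbol d,\boldsymbol e,\boldsymbol r,\pi_1,\dots,\pi_m$ tend to zero. By Lemma 2, the process
$$W_k-(a+1)p\sum_{j<k}\|\boldsymbol v^j\|^2$$
is a supermartingale. Its negative part is bounded in $L^1$ by (13) and Lemma 5. Doob's theorem shows that $W_k$ converges almost surely.

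From (7) and $\|\boldsymbol y\|\le\sqrt N|x|+\|\boldsymbol e\|$,

$$
(1-\ell)\|\boldsymbol y\|\le\|\boldsymbol z\|+a\|\boldsymbol e\|.\tag{14}
$$

Let $Q=\|\boldsymbol z\|^2/\lambda+\alpha\|\boldsymbol y\|^2$. Substituting $N|x|^2=\|\boldsymbol y+\boldsymbol e\|^2$ in (12) and using (14) gives $W-Q=o(1)(1+\|\boldsymbol z\|)$. Hence, almost surely, the iterates are bounded and $Q_k$ converges.

This holds simultaneously for a countable dense set of reference points in $\mathcal S$. Since $\sqrt Q$ is a seminorm, it then holds for all reference points in $\mathcal S$.

Fix such a realization and a cluster point of $(\boldsymbol z^k,x^{k+1})$ in the original variables. Subdifferentials have closed graphs and $\boldsymbol d,\boldsymbol e\to0$, so this point belongs to $\mathcal S$. Taking it as the reference point gives $Q_k\to0$. Then (14) shows that $y_i^k$, and hence $x^k$, converge to its last component. Lemma 1 completes the proof. ∎

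### Complexity Analysis

**The proof of Theorem 2.** We work in the normalized variables. Let $q_i$ be any of $y_i,z_i,C_iy_i,r_i$. By (4),

$$
p\sum_{k<K}(\tilde q_i^k-q_i^k)=q_i^K-q_i^0-\sum_{k<K}(\mathbf 1_{i\in S_k}-p)(\tilde q_i^k-q_i^k).
$$

The last sum is a martingale with second moment at most $p\sum_k\mathbb E|\tilde q_i^k-q_i^k|^2$. Lemma 5 gives

$$
\mathbb E\Big\|\sum_{k<K}(\tilde{\boldsymbol q}^k-\boldsymbol q^k)\Big\|^2\le\frac{cR^2}{p^2}.\tag{15}
$$

Since $e_i=(\tilde y_i-y_i)-(\tilde z_i-z_i)/\lambda$, the first assertion follows.

Let $H=u_m+\sum_i(C_ix+u_i+C_iy_i)$. By (3) and (5),

$$
H=\sum_i\big(-ae_i-\kappa d_i+(C_i\tilde y_i-C_iy_i)+(\tilde r_i-r_i)\big).
$$

Thus (15) gives $\mathbb E|\sum_{k<K}H^k|\le c\sqrt NR/p$. For every $\xi$, convexity and monotonicity give

$$
F_m(x)-F_m(\xi)+\sum_i\big(F_i(y_i)-F_i(\xi)+\langle C_i\xi,x+y_i-2\xi\rangle\big)\le\sum_{i=1}^m\pi_i-\langle H,\xi\rangle .
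$$

By (2), the left side equals $\gamma G-\sum_i\langle z_i^\star-x^\star,e_i\rangle$, where $G$ is evaluated at the original iterates and at $w=x^\star+\xi$.

Let $G_K$ be the supremum in the theorem. Average over $k$ and apply Jensen's inequality for an upper bound. For a lower bound, take $\xi=0$ and use $F_i\ge0$. This gives

$$
0\le\gamma G_K-\sum_i\langle z_i^\star-x^\star,x_{\rm av}^K-y_{{\rm av},i}^K\rangle\le\frac1K\sum_{k<K}\sum_{i=1}^m\pi_i^k+\frac\rho K\Big|\sum_{k<K}H^k\Big| .
$$

The second assertion follows from the first, Lemma 5 and the bound on $\sum_kH^k$. ∎

### Divergence Analysis

**The proof of Theorem 3.** By scaling the operators, take $\gamma=1$. We identify $\mathbb C^j$ with $\mathbb R^{2j}$, and now use $^*$ for the conjugate transpose. Steps 1–4 treat (a), (b) and (d). The skew operator in (d) follows an idea of Ryu and Vũ (2020), and Step 4 is the subharmonicity method of Herman (1983).

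*Step 1: instances with a line of fixed points.* Write $A_i$ for $\partial f_i$ or its replacement. Let $\beta\ge0$ be small. All data not listed are zero. In (b) and (d) we may assume $\sigma=1/2$, since otherwise (a) applies.

- (a) In $\mathbb C^3$, let $x^\circ$ be the first basis vector. Let $\mathsf n_1,\mathsf n_m$ be real unit vectors orthogonal to $x^\circ$, with inner product $1/2$. Let $f_1,f_m$ be the indicators of the complex hyperplanes $\mathsf n_1^\perp,\mathsf n_m^\perp$. Put $\mathsf n=\mathsf n_m+\mathrm i\,\mathsf n_1$ and $B_1=\beta(\mathsf nx^{\circ*}-x^\circ\mathsf n^*)$.
- (b) Relabel so that $p_1\ne p_2$. In $\mathbb C$, take $x^\circ=1$, $B_1=\mathrm i\beta$ and $B_2=-\mathrm i\beta$.
- (d) In $\mathbb C$, take $x^\circ=1$, $B_1=\mathrm i\beta$ and $A_m=-\mathrm i\beta$.

For each of these $A_i$ and $B_i$, any two points $(\xi,u),(\xi',u')$ of the graph satisfy

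$$
\xi^*u'+u^*\xi'=0.\tag{16}
$$

Put $h_i=B_ix^\circ$. There are unique $u_i^\circ\in A_ix^\circ$ with $\sum_{i=1}^mu_i^\circ+\sum_ih_i=0$. In case (a), $u_1^\circ=-\mathrm i\beta\mathsf n_1$ and $u_m^\circ=-\beta\mathsf n_m$. In each case, also when $\beta=0$, the states with $\boldsymbol d=\boldsymbol e=0$ form one complex line. It is spanned by the state $\boldsymbol w^\circ$ with
$$y_i^\circ=x^\circ,\qquad z_i^\circ=x^\circ-u_i^\circ-(1-\sigma)h_i.$$

Now replace $B_1$ by $B_1+\varepsilon I$ with $\varepsilon\in\mathbb C$. For $\operatorname{Re}\varepsilon>0$ and small $\beta,|\varepsilon|$, the forward operators are monotone and $L$-Lipschitz, and $0$ is a solution. The iteration multiplies the state by i.i.d. matrices $T_k(\varepsilon)$, which are polynomial in $\varepsilon$. Let $U_k=T_{k-1}\cdots T_0$. By Furstenberg and Kesten (1960), almost surely

$$
\lim_k\tfrac1k\log\|U_k(\varepsilon)\|=\lim_k\tfrac1k\mathbb E\log\|U_k(\varepsilon)\|=:\Lambda(\varepsilon).
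$$

We will find a small $\varepsilon$ with $\operatorname{Re}\varepsilon>0$ and $\Lambda(\varepsilon)>0$.

*Step 2: a spectral gap.* Take $\beta=\varepsilon=0$. Identity (6) with $C_i=0$ holds for all parameters, and it gives

$$
\frac{|\tilde z_i|^2-|z_i|^2}\lambda+\alpha(|\tilde y_i|^2-|y_i|^2)=-2\Pi_i-\kappa|d_i|^2-\alpha|e_i|^2 .
$$

So $\sum_i(|z_i|^2/\lambda+\alpha|y_i|^2)/p_i$ decreases in conditional mean by at least $\kappa\|\boldsymbol d\|^2+\alpha\|\boldsymbol e\|^2$, as in Lemma 2 of Wang et al. Hence $\boldsymbol d^k\to0$ in $L^2$, and $\boldsymbol e^k\to0$ in $L^2$ if $\alpha>0$. If $\alpha=0$, the latter follows from
$$|e_i^+|\le\mathbf 1_{i\notin S_k}|e_i|+(1+\lambda)\|\boldsymbol d\|.$$

For $\varepsilon=0$, let $T'$ be the map induced by $T$ on the quotient by $\mathbb C\boldsymbol w^\circ$. The linear map from states to $(\boldsymbol d,\boldsymbol e)$ is injective on this quotient. Therefore $\mathbb ET'$ and $\mathbb E[T'\otimes\overline{T'}]$ have spectral radius below one when $\beta=0$. By continuity, this remains true for small $\beta>0$. Fix such a $\beta$.

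Every $T_k(0)$ fixes $\boldsymbol w^\circ$. By block triangularity, $1$ is an algebraically simple and strictly dominant eigenvalue of both $\mathbb ET(0)$ and $\mathbb E[T(0)\otimes\overline{T(0)}]$.

Let $1+\nu(\varepsilon)$ be the dominant eigenvalue of $\mathbb ET(\varepsilon)$. The dominant eigenvalue of $\mathbb E[T(\varepsilon)\otimes\overline{T(\varepsilon')}]$ is analytic in $(\varepsilon,\overline{\varepsilon'})$ near zero. Tensoring an eigenvector with the fixed vector shows that it equals $1+\nu(\varepsilon)$ when $\varepsilon'=0$, and $1+\overline{\nu(\varepsilon')}$ when $\varepsilon=0$. At $\varepsilon'=\varepsilon$ it is thus $1+2\operatorname{Re}\nu(\varepsilon)+\mathcal O(|\varepsilon|^2)$. This eigenvalue bounds the growth rate of $\mathbb E\|U_k\|^2$, so Jensen's inequality gives

$$
\Lambda(\varepsilon)\le\operatorname{Re}\nu(\varepsilon)+\mathcal O(|\varepsilon|^2).\tag{17}
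$$

*Step 3: the derivative of $\nu$.* Take the eigenvector $(\boldsymbol y,\boldsymbol z)=\boldsymbol w^\circ+\mathcal O(|\varepsilon|)$ of $\mathbb ET(\varepsilon)$. It satisfies $p_iv_i=\nu y_i$ and $p_i\lambda d_i=\nu z_i$. Add the optimality conditions of all nodes at this state. With the unperturbed $B_i$, and with $\tilde u_i\in A_i\tilde y_i$ and $u_m\in A_mx$, we get

$$
u_m+\sum_i(\tilde u_i+B_ix)+\varepsilon x+\sum_i(ad_i+\alpha e_i-\sigma B_ie_i)=\mathcal O(|\varepsilon|^2).
$$

Multiply by $x^{\circ*}$. By (16), the first two terms contribute $-\sum_iu_i^{\circ*}d_i$. Substituting $e_i=v_i-d_i$ gives $\varepsilon+\mu\nu=\mathcal O(|\varepsilon|^2)$, where

$$
\mu=\sum_i\frac1{p_i}\Big(\frac{|z_i^\circ|^2}\lambda+\alpha+\frac{1-2\sigma}\lambda h_i^*z_i^\circ+\sigma h_i^*x^\circ\Big).
$$

In cases (a), (b) and (d), respectively,

$$
\operatorname{Im}\mu=\frac{(1-2\sigma)\beta^2}{2\lambda p_1},\qquad\frac\beta2\Big(\frac1{p_2}-\frac1{p_1}\Big),\qquad-\frac\beta{2p_1}.
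$$

Thus $\mu$ is not real, and $\nu(\varepsilon)=-\varepsilon/\mu+\mathcal O(|\varepsilon|^2)$.

*Step 4: a positive exponent.* The functions $\frac1k\mathbb E\log\|U_k(\varepsilon)\|$ are subharmonic, nonnegative at $0$, and uniformly bounded above near $0$. The sub-mean inequality and Fatou's lemma give, for small $t>0$,
$$\int_{-\pi}^{\pi}\Lambda(te^{\mathrm i\vartheta})\,d\vartheta\ge0.$$

The function $\varphi(\vartheta)=-\operatorname{Re}(e^{\mathrm i\vartheta}/\mu)$ has integral zero. Since $\mu$ is not real, $\varphi$ is positive on some interval $\Theta\subset(-\pi/2,\pi/2)$. If $\Lambda(te^{\mathrm i\vartheta})\le0$ on all of $\Theta$, then (17) bounds the integral above by $-t\int_\Theta\varphi+\mathcal O(t^2)$. This is negative for small $t$, a contradiction. Hence $\Lambda(\varepsilon)>0$ for arbitrarily small $\varepsilon$ with $\operatorname{Re}\varepsilon>0$.

*Step 5: case (c).* We may assume $\sigma=1/2$. In $\mathbb C$, take all $f_i=0$ and all $B_i=2\mathrm it$ with small $t>0$. On states that agree across users, the iteration is a $2\times2$ matrix. Its eigenvalues are the roots of $a^2\zeta^2+b\zeta+q$, where
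$$q=(\alpha-\mathrm it)(\kappa-\mathrm it),\qquad b=2\mathrm i\lambda t-a^2-q.$$
If both roots lay in the closed unit disc, the Schur–Cohn inequality $|a^2b-q\bar b|\le a^4-|q|^2$ would hold. However, $a^2b-q\bar b=|q|^2-a^4+2\mathrm i\lambda t(a^2+q)$, which gives

$$
|a^2b-q\bar b|^2-(a^4-|q|^2)^2=8a\lambda t^2\big[(a^2+\alpha\kappa-t^2)(\lambda-1-t^2)+(2a-\lambda)^2t^2\big].
$$

For $\lambda>1$, the bracket is positive when $t$ is small. For $\lambda=1$, it equals $t^2(\alpha(2a-1)+t^2)>0$. So one root has modulus above one, and again $\Lambda>0$.

*Step 6: divergence of $x^k$.* Fix a realization on which $\|U_k\|$ grows exponentially. The starting points in the unit ball whose image has norm below $k^{-2}\|U_k\|$ lie in a slab of measure $\mathcal O(k^{-2})$. By Borel–Cantelli and Fubini, for almost every starting point the state grows exponentially almost surely.

In all our instances, a selected user satisfies

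$$
z_i^+=\Big(I-\frac\lambda aP_i\Big)z_i+\mathcal O(|x|),\qquad y_i^+=\mathcal O(|z_i|+|x|),
$$

where $P_i$ is an orthogonal projection. Since $\lambda<2a$, the matrix $I-\frac\lambda aP_i$ is nonexpansive. The state at time $k$ is therefore $\mathcal O(1+\sum_{j\le k}|x^j|)$. Its exponential growth forces $\limsup_k|x^k|^{1/k}>1$. ∎
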